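# Optimal coupling times of empirical copulas for discrete vectors

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* 60E05, 62C20, 62H05, 62H12

*Keywords:* Discrete vector, Maximal coupling, Empirical copula, Checkerboard copula, Minimax lower bound

**Abstract.** Consider an i.i.d. sample from a $d$-variate distribution with at most $k$ atoms, where $d\ge2$ and $k\ge\max(d,3)$. Its empirical distributions can be coupled so as to coincide with their limit, with probability $1-\varepsilon$, from time $4k/\varepsilon^2$ on. We determine the corresponding worst-case time for copulas, for small $\varepsilon$ and up to absolute constants. It is
$$\frac{d\,k^2}{\varepsilon^2}\,\min\{d,\log^2(1/\varepsilon)\}.$$
The lower bound holds for every estimator and every way of choosing a copula in Sklar's theorem. It is attained by the distributional transform with an explicit randomizer whose components are dependent. The checkerboard copula needs $d^2k^2/\varepsilon^2$ observations, and thus loses a factor $d$ at fixed accuracy. Merely coming within $\varepsilon$, in total variation, of the set of all associated copulas takes $k^2(\log d)/\varepsilon^2$ observations.

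## 1. Introduction

Let $\mathbf X$ be a purely discrete random vector in $\mathbb R^d$, $d\ge2$, with cdf $F$, probability mass function $p$ and marginal cdfs $\mathbf G=(G_1,\dots,G_d)$. Vectors are in bold type, and are multiplied coordinate by coordinate. We write $|\cdot|$ for the Euclidean and operator norms and $\|\cdot\|_\infty$ for the maximum norm. A copula is identified with its probability measure, and $d_{TV}(C,C')=\sup_A|C(A)-C'(A)|$. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are absolute.

### 1.1. Copulas of a discrete vector

For an atom $\mathbf x$, set $a_j=P(X_j<x_j)$ and $b_j=P(X_j=x_j)$, and call $\prod_j(a_j,a_j+b_j)$ the *cell* of $\mathbf x$. A copula $C$ satisfies Sklar's identity $F=C\circ\mathbf G$ if and only if $\mathbf G^{-1}(\mathbf U)\sim F$ for $\mathbf U\sim C$. Equivalently, $C$ gives mass $p(\mathbf x)$ to the cell of each atom $\mathbf x$. Let $\mathcal C(F)$ be the set of these copulas. A *selection* is any map $\Gamma$ with $\Gamma(F)\in\mathcal C(F)$.

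The distributional transform (see Rüschendorf [15]) provides one selection $\Gamma_R$ for each copula $R$. Namely, $\Gamma_R(F)$ is the law of $\mathbf a(\mathbf X)+\mathbf b(\mathbf X)\mathbf V$, where the *randomizer* $\mathbf V\sim R$ is independent of $\mathbf X$. The independence copula $R=\Pi$ gives the checkerboard, or multilinear, copula. This is the standard choice. It maximizes entropy in $\mathcal C(F)$ (Lin et al. [12]) and belongs to a family which minimizes Csiszár indices (Butucea et al. [2]).

### 1.2. Coupling of empirical copulas

Let $F_n$ be the empirical cdf of a sample $\mathbf X_1,\mathbf X_2,\dots$ from $F$. For ergodic samples, Faugeras [4, Proposition 2.2] constructs, conditionally on the sample, vectors $\mathbf X_n^*\sim F_n$ which are *equal* to $\mathbf X^*\sim F$ from some finite time on. He deduces that representers of $\Gamma_R(F_n)$ converge a.s. to a representer of $\Gamma_R(F)$. These representers need not hit their limit, since the cells move with $n$.

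It is natural to ask whether the copulas can be coupled as quickly as the vectors. Given the sample, let $(\mathbf U_1,\mathbf U_2,\dots,\mathbf U)$ be a coupling, under a probability $P^*$, of estimators $\hat C_1,\hat C_2,\dots$ and of $\Gamma(F)$. Its *coupling time* is
$$\mathcal N=\inf\{n:\mathbf U_m=\mathbf U\text{ for all }m\ge n\}.$$
We ask how small $E\,P^*(\mathcal N>n)$ can be when the selection, the estimators and the coupling may all be chosen freely.

### 1.3. Main result

From now on the sample is i.i.d. Let $\mathcal F_{d,k}$ be the set of distributions on $\mathbb R^d$ with at most $k$ atoms. An estimator $\hat C_n$ is any probability measure on $[0,1]^d$ computed from $\mathbf X_1,\dots,\mathbf X_n$. Define
$$r_n(\Gamma)=\inf_{\hat C_n}\sup_{F\in\mathcal F_{d,k}}E\,d_{TV}(\hat C_n,\Gamma(F)),\qquad
r_n^{\rm set}=\inf_{\hat C_n}\sup_{F\in\mathcal F_{d,k}}E\,d_{TV}(\hat C_n,\mathcal C(F)).$$
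Since $P^*(\mathcal N>n)\ge P^*(\mathbf U_n\neq\mathbf U)$, all estimators and couplings satisfy
$$\sup_{F\in\mathcal F_{d,k}}E\,P^*(\mathcal N>n)\ge r_n(\Gamma).\tag{1}$$
Let $t_n(R)$ be the left-hand side of (1) for the maximal coupling of the $\Gamma_R(F_m)$, $m\ge1$, with $\Gamma_R(F)$; see Section 2.1. Finally, set
$$\psi_d(\delta)=\min\Big\{1,\ d\,\delta,\ \sqrt d\,\delta\,\log\Big(e+\frac1{\sqrt d\,\delta}\Big)\Big\}.$$
This function is nondecreasing and concave, with $\psi_d(0+)=0$.

**Theorem 1.1.** *Let $d\ge2$, $k\ge\max(d,3)$, $n\ge1$ and $\delta=k/\sqrt n$. Let $R_d$ be the copula of Section 2.2, which depends only on $d$. Then*

(i) $\ \inf_\Gamma r_n(\Gamma)\asymp t_n(R_d)\asymp\psi_d(\delta)$;

(ii) $\ r_n(\Gamma_\Pi)\asymp t_n(\Pi)\asymp\min\{1,d\,\delta\}$;

(iii) $\ r_n^{\rm set}\asymp\min\{1,\delta\sqrt{\log d}\}$.

The infimum in (i) runs over all selections, with no regularity or measurability requirement. The lower bounds remain true when the support of $F$ is known. As i.i.d. samples are ergodic, they also limit any refinement of the results of [4], for the kernel-smoothed empirical copula as well as for the distributional transform.

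### 1.4. Outline

Section 2 recalls the maximal coupling of a sequence of densities and constructs $R_d$. Section 3 proves the upper bounds, for every purely discrete $F$. Section 4 proves the lower bounds. Its main step is a vector field on the cube whose mean divergence is large in absolute value under *every* copula. Section 5 completes the proof of Theorem 1.1, converts it into sample sizes and compares it with earlier work. An information inequality is proved in the Appendix.

## 2. Maximal coupling and the choice of the randomizer

### 2.1. Maximal coupling of densities

The next lemma is a form of Thorisson's construction [16, Chapters 1 and 3], which is also the one used in [4].

**Lemma 2.1.** *Let $c_1,c_2,\dots,c$ be probability densities with respect to a common measure, and let $T_n=\int\sup_{m\ge n}(c-c_m)_+$. Every coupling satisfies $P^*(\mathcal N>n)\ge T_n$. If $T_n\to0$, there is a coupling, called maximal, which gives equality for all $n$.*

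**Proof.** Let $g_0=0$ and $g_n=\min(c,\inf_{m\ge n}c_m)$, so that $\int g_n=1-T_n$. The measure $P^*(\mathbf U\in\cdot\,,\mathcal N\le n)$ has a density at most $g_n$, which gives the inequality.

If $T_n\to0$, draw $(N,\mathbf U)$ with joint density $g_n(\mathbf u)-g_{n-1}(\mathbf u)$. For $m\ge N$, set $\mathbf U_m=\mathbf U$. For $m<N$, draw $\mathbf U_m$ from $(c_m-g_m)/T_m$. This is a coupling, with $\mathcal N\le N$ and $P^*(N>n)=T_n$. □

We repeatedly use Doob's inequality for reverse martingales: if $\bar\xi_m$ is the mean of the first $m$ terms of a centered i.i.d. sequence, then $E\sup_{m\ge n}\bar\xi_m^2\le4E\bar\xi_n^2$. For the empirical mass functions $p_m$, it gives
$$E\sup_{m\ge n}(p(\mathbf x)-p_m(\mathbf x))_+\le\min\big\{p(\mathbf x),\ 2\sqrt{p(\mathbf x)/n},\ 1/\sqrt n\big\}.\tag{2}$$
Hence the coupling time of the *vectors* $\mathbf X_n^*$ satisfies
$$E\,P^*(\mathcal N>n)\le2\sqrt{k/n},\qquad F\in\mathcal F_{d,k}.\tag{3}$$

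### 2.2. A multiscale randomizer

Let $\nu=\lceil\sqrt d\,\rceil$. Take as knots the points $0$, $1$, and $2^{-i}$, $1-2^{-i}$ for $1\le i\le\nu$. For a knot $\ell$, let $h_\ell$ be the piecewise linear function on $[0,1]$ which equals $1$ at $\ell$ and $0$ at the other knots. Set
$$w_\ell=\int_0^1\sin^2(\pi h_\ell/2),\qquad\varphi_\ell=w_\ell^{-1}\sin^2(\pi h_\ell/2),$$
with $\varphi_\ell=0$ outside $[0,1]$. The weight $w_\ell$ is half the length of the support of $h_\ell$. Since $\sin^2+\cos^2=1$, we have $\sum_\ell w_\ell\varphi_\ell=1$ on $[0,1]$. Therefore
$$\mathbf v\mapsto\sum_\ell w_\ell\prod_{j=1}^d\varphi_\ell(v_j)$$
is the density of a copula, which we call $R_d$.

**Lemma 2.2.** *Let $\ell\notin\{0,1\}$, $J=\{h_\ell>0\}$, $g=\log\varphi_\ell$, and let $D(v)$ be the distance from $v\in J$ to the endpoints of $J$. Then $g'$ is locally Lipschitz on $J$, and*
$$|g'|\le2/D,\qquad|g''|\le5/D^2\ \text{ a.e.},\qquad\int_J\varphi_\ell/D^2\le12/w_\ell^2.$$

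**Proof.** Drop the index $\ell$. Away from the knot,
$$g'=\pi h'\cot(\pi h/2),\qquad g''=-\tfrac{\pi^2}2\,h'^2/\sin^2(\pi h/2),$$
and $g'$ tends to $0$ at the knot. The first two bounds follow from $h/|h'|\ge D$.

Adjacent gaps between knots differ by a factor at most $2$, so both pieces of $J$ have length at least $2w/3$. Thus $h\le3D/(2w)$ and $\varphi\le(9\pi^2/16)D^2/w^3$. It remains to integrate over $J$, which has length $2w$. □

**Remark 1.** $R_d$ is a partition-of-unity copula; see Li et al. [11] and Pfeifer et al. [13]. Products of squared sines are less sensitive to shifts than the uniform density, by a factor $\sqrt d$. This idea comes from the work on parallel repetition and foams of Raz [14], Kindler et al. [10] and Alon and Klartag [1]. Such products do not have uniform marginals. Restoring the marginals costs the logarithm in $\psi_d$, and Section 4 shows that this cost cannot be avoided.

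## 3. Upper bounds for purely discrete data

### 3.1. Motion of one cell

Fix an atom $\mathbf x$ and set $\delta_{\mathbf x}=1/(p(\mathbf x)\sqrt n)$. Let $a_{m,j},b_{m,j}$ be the empirical versions of $a_j,b_j$, and
$$\alpha_{m,j}=\frac{a_{m,j}-a_j}{b_j},\qquad\beta_{m,j}=\frac{b_{m,j}-b_j}{b_j},\qquad\zeta_j=\sup_{m\ge n}(|\alpha_{m,j}|+|\beta_{m,j}|).$$
As $b_j\ge p(\mathbf x)$, Doob's inequality gives $E\zeta_j^2\le4\delta_{\mathbf x}^2$.

We use the coordinates $\mathbf u=\mathbf a+\mathbf b\mathbf v$, in which the cell is the unit cube. For a density $\varphi$ on $[0,1]$, let $f(\mathbf v)=\prod_j\varphi(v_j)$. Its copy in the empirical cell is
$$f_m(\mathbf v)=\prod_j\varphi_{m,j}(v_j),\qquad\varphi_{m,j}(v)=\frac{\varphi(v')}{1+\beta_{m,j}},\qquad v'=\frac{v-\alpha_{m,j}}{1+\beta_{m,j}},$$
with $\varphi_{m,j}=0$ if $b_{m,j}=0$. Note that $|v'-v|\le2\zeta_j$ when $v\in[0,1]$, $m\ge n$ and $\zeta_j\le1/2$. Set
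$$\Delta(\mathbf x,\varphi)=\int\sup_{m\ge n}(f-f_m)_+\ \le1.$$

**Lemma 3.1.**

(i) *If $\varphi$ is unimodal and bounded by $\bar\varphi$, then $E\Delta(\mathbf x,\varphi)\le10\,\bar\varphi\,d\,\delta_{\mathbf x}$.*

(ii) *If $\ell\notin\{0,1\}$, then $E\Delta(\mathbf x,\varphi_\ell)\lesssim\sqrt d\,\delta_{\mathbf x}/w_\ell$.*

**Proof.** (i) If $\zeta_j\le1/2$, then $\min(\varphi,\inf_{m\ge n}\varphi_{m,j})(v)\ge(1-\zeta_j)\inf_{|t|\le2\zeta_j}\varphi(v+t)$. The level sets of $\varphi$ are intervals, and the last infimum shortens each of them by at most $4\zeta_j$. Hence
$$I_j:=\int\min(\varphi,\inf_{m\ge n}\varphi_{m,j})\ge1-5\bar\varphi\,\zeta_j.$$
This is trivially true when $\zeta_j>1/2$. Now $\Delta\le1-\prod_jI_j\le5\bar\varphi\sum_j\zeta_j$, and (i) follows.

(ii) For $\mathbf v\in J^d$, set $Q(\mathbf v)=\sum_j\zeta_j^2/D(v_j)^2$ and
$$\Lambda_m(\mathbf v)=\sum_j\big\{\alpha_{m,j}\,g'(v_j)+\beta_{m,j}\,(1+v_jg'(v_j))\big\}.$$
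If $Q\le1/16$, then $|v_j'-v_j|\le D(v_j)/2$ and $v_j'-v_j=-\alpha_{m,j}-\beta_{m,j}v_j+O(\zeta_j^2)$. Taylor's formula and Lemma 2.2 give $\log(f_m/f)=-\Lambda_m+O(Q)$, uniformly in $m\ge n$. As $1-y\le-\log y$,
$$\sup_{m\ge n}(1-f_m/f)_+\lesssim\sup_{m\ge n}|\Lambda_m|+Q.\tag{4}$$
This bound also holds if $Q>1/16$, because its left-hand side is at most $1$.

Take $\mathbf V\sim f$, independent of the sample. By Lemma 2.2, $EQ(\mathbf V)\lesssim y^2$, where $y=\sqrt d\,\delta_{\mathbf x}/w_\ell$. Given the sample, the terms of $\Lambda_n(\mathbf V)$ are independent. They are centered, since $\int\varphi_\ell'=\int(v\varphi_\ell)'=0$, and they are bounded by $3\zeta_j/D(V_j)$. So $E\Lambda_n(\mathbf V)^2\le9EQ(\mathbf V)$.

Given $\mathbf V$, on the other hand, $\Lambda_m(\mathbf V)$ is a centered sample mean, and Doob's inequality applies. Taking expectations in (4), we get $E\Delta\lesssim y+y^2$. Since $\Delta\le1$, this implies $E\Delta\lesssim y$. □

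### 3.2. Coupling of distributionally transformed empirical copulas

Let $M$ be the comonotone copula, i.e. the law of $(V,\dots,V)$ with $V$ uniform on $[0,1]$.

**Theorem 3.2.** *Let $F$ be purely discrete and the sample i.i.d. For $R=R_d$ and for $R=\Pi$, the copulas $\Gamma_R(F_m)$ and $\Gamma_R(F)$ a.s. admit a maximal coupling with $\mathcal N<\infty$. Moreover:*

(i) *for $R=R_d$, $\ E\,P^*(\mathcal N>n)\lesssim\sum_{\mathbf x}p(\mathbf x)\,\psi_d(\delta_{\mathbf x})$;*

(ii) *for $R=\Pi$, $\ E\,P^*(\mathcal N>n)\lesssim\sum_{\mathbf x}p(\mathbf x)\min\{1,d\,\delta_{\mathbf x}\}$;*

(iii) *$E\,d_{TV}(\Gamma_M(F_n),\mathcal C(F))\lesssim\sum_{\mathbf x}p(\mathbf x)\min\{1,\delta_{\mathbf x}\sqrt{\log d}\}$.*

**Proof.** For (i) and (ii) it suffices to bound $ET_n$. Indeed, the stated bounds tend to $0$ by dominated convergence and $T_n$ is nonincreasing. So $T_n\to0$ a.s. and Lemma 2.1 applies.

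(i) The inequality $(pf-p_mf_m)_+\le(p-p_m)_+f+p(f-f_m)_+$ gives
$$T_n\le\sum_{\mathbf x}\sup_{m\ge n}(p(\mathbf x)-p_m(\mathbf x))_++\sum_{\mathbf x}p(\mathbf x)\sum_\ell w_\ell\,\Delta(\mathbf x,\varphi_\ell).$$
By (2), the first sum has mean at most $\sum p(\mathbf x)\min(1,\delta_{\mathbf x})\le\sum p(\mathbf x)\psi_d(\delta_{\mathbf x})$.

Fix $\mathbf x$ and write $y=\sqrt d\,\delta_{\mathbf x}$. The knots $2^{-i}$ and $1-2^{-i}$ have weight at most $2^{-i}$. By Lemma 3.1(ii), the interior knots contribute to $\sum_\ell w_\ell E\Delta(\mathbf x,\varphi_\ell)$ at most a constant times
$$\sum_{i=1}^\nu\min(2^{-i},y)\lesssim\min\{1,\ \nu y,\ y\log(e+1/y)\}\lesssim\psi_d(\delta_{\mathbf x}).$$
By Lemma 3.1(i), the two end knots contribute at most $\min(2^{-\nu},20\,d\,\delta_{\mathbf x})$. If $y\ge2^{-\nu}$, this is at most $\min(1,y)$. If $y<2^{-\nu}$, then $d\,\delta_{\mathbf x}=\sqrt d\,y\lesssim y\log(1/y)$. In both cases the contribution is $\lesssim\psi_d(\delta_{\mathbf x})$.

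(ii) Use the same decomposition with the single density $\varphi=1$, and Lemma 3.1(i).

(iii) For an atom $\mathbf x$, let $\zeta=\max_j(|\alpha_{n,j}|+|\beta_{n,j}|)$. Hoeffding's inequality gives $E\zeta\lesssim\delta_{\mathbf x}\sqrt{\log d}$. In the coordinates $\mathbf v$, the part of $\Gamma_M(F_n)$ coming from $\mathbf x$ is $p_n(\mathbf x)$ times the law of $(\alpha_{n,j}+(1+\beta_{n,j})V)_{j\le d}$.

If $\zeta<1/2$, restrict $V$ to $(\zeta,1-\zeta)$ and replace the factor $p_n(\mathbf x)$ by $(1-\zeta)\min(p,p_n)(\mathbf x)$. Otherwise take the zero measure. We obtain a smaller measure, carried by the unit cube, with marginal densities at most $p(\mathbf x)$. Its mass is at least $(1-3\zeta)_+\min(p,p_n)(\mathbf x)$.

Add to it the normalized product of its marginal deficits, so that all marginal densities become equal to $p(\mathbf x)$. Returning to the coordinates $\mathbf u$ and summing over $\mathbf x$ yields a copula $C\in\mathcal C(F)$ with
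$$d_{TV}(\Gamma_M(F_n),C)\le\sum_{\mathbf x}\big\{(p(\mathbf x)-p_n(\mathbf x))_++p(\mathbf x)\min(1,3\zeta(\mathbf x))\big\}.$$
Take expectations and use (2). □

## 4. Lower bounds for arbitrary estimators

Besides Pinsker's inequality, we use three classical facts; see Tsybakov [17, Chapter 2].

- *Le Cam.* If two sampling laws are within $1/2$ in total variation, and the two corresponding nonnegative losses always sum to at least $s$, then one of the two risks is at least $s/4$.
- *Assouad.* If sampling laws are indexed by $\{0,1\}^d$ and neighbours are within $1/2$ in total variation, then every estimator of the index has maximal Hamming risk at least $d/4$.
- *Fano.* If $d$ sampling laws have pairwise Kullback–Leibler divergences at most $I$, then every test between them has maximal error probability at least $1-(I+\log2)/\log d$.

### 4.1. The bivariate case

The basic obstruction is that a few heavy atoms can displace the cells of all the light ones.

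**Proposition 4.1.** *Let $(m_i)$ be a finite or infinite sequence of positive numbers with sum $1/2$, and let $(x_i)$ be strictly increasing in $(0,1)$. Let $F^t$ give mass $m_i$ to $(x_i,x_i)$, mass $1/4+t$ to $(0,1)$ and mass $1/4-t$ to $(1,1)$. For $t=1/(4\sqrt n)$ and every estimator,*
$$\max_{F\in\{F^0,F^t\}}E\,d_{TV}(\hat C_n,\mathcal C(F))\ge\frac1{16}\sum_i\min(m_i,n^{-1/2}).$$

**Proof.** Let $s_i=\sum_{l<i}m_l$ and
$$A=\bigcup_i\big(\tfrac14+s_i,\ \tfrac14+s_i+\min(m_i,t)\big)\times(s_i,\ s_i+m_i).$$
Under a copula in $\mathcal C(F^0)$, the events $U_2\in(s_i,s_i+m_i)$ and $U_1-\frac14\in(s_i,s_i+m_i)$ a.s. coincide. So $A$ has mass $\sum_i\min(m_i,t)$. Under a copula in $\mathcal C(F^t)$, the first event forces $U_1>\frac14+t+s_i$, so $A$ has mass $0$.

The $\chi^2$ divergence of $F^t$ from $F^0$ is $8t^2=1/(2n)$. The sampling laws are therefore within $1/2$ in total variation, and Le Cam's bound applies. □

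**Remark 2.** For $d=2$, this matches Theorem 3.2 for every sequence $(m_i)$. If $m_i$ is proportional to $i^{-s}$ with $1<s<2$, the worst-case rate over the family $(F^t)$ is $n^{-(s-1)/(2s)}$. By (2), the vectors couple at least at the rate $n^{-(s-1)/s}$, which is its square.

### 4.2. A family of translated cells

In the rest of Section 4, $d\ge4$ is a power of two and $K\ge4$ is even. Let $H$ be a $d\times d$ Hadamard matrix with columns $\mathbf H_1,\dots,\mathbf H_d$, so that $O=H/\sqrt d$ is orthogonal. Let $\sigma$ be the permutation $(2,4,\dots,K,1,3,\dots,K-1)$.

For $\boldsymbol\theta\in\Theta=[-\frac12,\frac12]^d$, define $F_{\boldsymbol\theta}\in\mathcal F_{d,K+2d}$ by giving

- mass $1/(2K)$ to each point $\mathbf y_i=(i,\sigma(i),i,\dots,i)$, $1\le i\le K$;
- mass $(1\pm\theta_i)/(4d)$ to the points $\mp(K+1)\mathbf H_i$, $1\le i\le d$.

Let $P_{\boldsymbol\theta}$ be the law of $n$ observations, and set
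$$\tau=\sqrt{n/d},\qquad\kappa=K/(2\sqrt d),\qquad\text{so that}\quad\kappa/\tau=K/(2\sqrt n).$$
Bounding the divergence of one observation by the $\chi^2$ divergence, we get
$$KL(P_{\boldsymbol\theta},P_{\boldsymbol\theta'})\le\tfrac23\,\tau^2\,|\boldsymbol\theta-\boldsymbol\theta'|^2.\tag{5}$$

In coordinate $j$, the mass lying below the points $\mathbf y_i$ is $\frac14+(H\boldsymbol\theta)_j/(4d)$. Hence the map
$$\mathbf z_{\boldsymbol\theta}(\mathbf u)=2K(\mathbf u-\tfrac14\mathbf 1)-\kappa\,O\boldsymbol\theta$$
sends the cell of $\mathbf y_i$ onto $Q_i=\mathbf y_i-\mathbf 1+(0,1)^d$. It sends the other cells into $Q_0=(\mathbb R\setminus[0,K])^d$.

**Lemma 4.2.**

(i) *The sets $Q_0,\dots,Q_K$ are pairwise at $\|\cdot\|_\infty$-distance at least $1$.*

(ii) *Let $\mathbf U\sim C\in\mathcal C(F_{\boldsymbol\theta})$. Then $\mathbf z_{\boldsymbol\theta}(\mathbf U)$ lies in $Q_0$ with probability $1/2$, and in each $Q_i$, $i\ge1$, with probability $1/(2K)$. Given that it lies in such a $Q_i$, each of its coordinates is uniform on the corresponding side.*

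**Proof.** (i) For $i,i'\ge1$, the first coordinate separates $Q_i$ from $Q_{i'}$ if $|i-i'|\ge2$, and the second does if $|i-i'|=1$. The first coordinate separates $Q_i$ from $Q_0$ if $1<i<K$, and the second does if $i\in\{1,K\}$.

(ii) The probabilities are the masses of the cells. No other atom shares the $j$th coordinate of $\mathbf y_i$. So $\mathbf U$ lies in the cell of $\mathbf y_i$ a.s. exactly when the uniform variable $U_j$ lies in its $j$th side. □

### 4.3. A vector field adapted to uniform marginals

By Lemma 4.2, a selection may place any copula inside $Q_i$, and may change it with $\boldsymbol\theta$. We therefore need a test whose effect can be bounded using the marginals alone.

**Lemma 4.3.** *Let $0<\eta\le1$ and $L=\log(1+1/\eta)$. There is a smooth map $\boldsymbol\Phi:[0,1]^d\to\mathbb R^d$ such that:*

(i) *$|\boldsymbol\Phi|\le1$, $\boldsymbol\Phi$ is $(2/\eta)$-Lipschitz, and $\sum_j|\partial_j\Phi_j|\le\sqrt d/\eta$;*

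(ii) *for every copula $R$,* $\displaystyle-\int\operatorname{div}\boldsymbol\Phi\,dR\ge\frac{\sqrt d}{12}\min(L,\sqrt d)$.

**Proof.** Set $s_j=1/(\eta+v_j)$, $s=\sum_js_j$, $q_j=s_j/s$, and
$$\Phi_j=\lambda\sqrt{q_j},\qquad\lambda=\frac12+\frac1{2L}\log\frac{(1+\eta)s}d.$$
Since $d/(1+\eta)\le s\le d/\eta$, we have $|\boldsymbol\Phi|=\lambda\in[\frac12,1]$.

Differentiate in a unit direction $\mathbf t$, and let $\bar s=\sum_iq_is_it_i$. The derivative of $\lambda$ is $-\bar s/(2L)$, which is at most $1/\eta$ in absolute value because $L\ge\log2$. The derivative of $\sqrt{q_j}$ is $-\frac12\sqrt{q_j}(s_jt_j-\bar s)$. These last derivatives form a vector of squared norm at most $\frac14\sum_jq_js_j^2t_j^2\le1/(4\eta^2)$. The Lipschitz bound follows.

In particular,
$$-\partial_j\Phi_j=\tfrac12\,s\,q_j^{3/2}\,\{\lambda(1-q_j)+q_j/L\}\ge0.\tag{6}$$
The factor in braces is at most $2$, so $\sum_j|\partial_j\Phi_j|\le\sum_js_j\sqrt{q_j}\le\sqrt d/\eta$. This proves (i).

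If every $q_j$ is at most $1/2$, the sum of (6) over $j$ is at least $\frac s8\sum_jq_j^{3/2}\ge s/(8\sqrt d)$. If some $q_j$ exceeds $1/2$, that term alone is at least $2^{-7/2}s/L$. In both cases,
$$-\operatorname{div}\boldsymbol\Phi(\mathbf v)\ge\frac1{12\max(L,\sqrt d)}\sum_{j=1}^d\frac1{\eta+v_j}.$$
Under any copula the last sum has mean $dL$, which gives (ii). □

The next lemma converts a large divergence into a large risk. Given a continuous map $\mathbf A:\Theta\times[0,1]^d\to\mathbb R^d$, call $(\boldsymbol\theta,\mathbf u)$ *regular* if $\boldsymbol\theta$ is interior to $\Theta$, $\mathbf A(\cdot,\mathbf u)$ is differentiable at $\boldsymbol\theta$, and $|\operatorname{div}_{\boldsymbol\theta}\mathbf A(\boldsymbol\theta,\mathbf u)|\le\tau$.

**Lemma 4.4.** *Let $(C_{\boldsymbol\theta})$ be any family of probability measures on $[0,1]^d$, and let $\mu>0$. Assume that:*

(i) *for each $\mathbf u$, $\mathbf A(\cdot,\mathbf u)$ has norm at most $1$ and is $(\tau/\sqrt d)$-Lipschitz, and $(\boldsymbol\theta,\mathbf u)$ is regular for a.e. $\boldsymbol\theta$;*

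(ii) *for each interior $\boldsymbol\theta$, $(\boldsymbol\theta,\mathbf u)$ is regular for $C_{\boldsymbol\theta}$-a.e. $\mathbf u$, and $\int\operatorname{div}_{\boldsymbol\theta}\mathbf A\,dC_{\boldsymbol\theta}\ge\mu$.*

*Then every estimator satisfies*
$$\mu\lesssim\tau\sup_{\boldsymbol\theta}E_{\boldsymbol\theta}\,d_{TV}(\hat C_n,C_{\boldsymbol\theta})+\sqrt d.$$

**Proof.** See Appendix. □

### 4.4. Lower bounds in high dimension

**Theorem 4.5.** *There is an absolute constant $K_0$ such that the following holds for the family of Section 4.2, if $K\ge K_0\sqrt d$ and $\delta=K/\sqrt n$. For every estimator:*

(i) *$\sup_{\boldsymbol\theta}E_{\boldsymbol\theta}\,d_{TV}(\hat C_n,C_{\boldsymbol\theta})\gtrsim\psi_d(\delta)$, for every choice of $C_{\boldsymbol\theta}\in\mathcal C(F_{\boldsymbol\theta})$;*

(ii) *$\sup_{\boldsymbol\theta}E_{\boldsymbol\theta}\,d_{TV}(\hat C_n,\Gamma_\Pi(F_{\boldsymbol\theta}))\gtrsim\min\{1,d\,\delta\}$;*

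(iii) *$\sup_{\boldsymbol\theta}E_{\boldsymbol\theta}\,d_{TV}(\hat C_n,\mathcal C(F_{\boldsymbol\theta}))\gtrsim\min\{1,\delta\sqrt{\log d}\}$.*

**Proof.** (i) Suppose first that $n\ge4K^2d$. Then $\eta:=4\kappa\sqrt d/\tau=2\sqrt d\,\delta\le1$. Extend the field $\boldsymbol\Phi$ of Lemma 4.3 to $\mathbb R^d$ by composing it with the coordinatewise projection onto $[0,1]^d$. Set
$$\boldsymbol\Psi(\mathbf z)=\sum_{i=1}^K\big(1-2\operatorname{dist}_\infty(\mathbf z,Q_i)\big)_+\,\boldsymbol\Phi(\mathbf z-\mathbf y_i+\mathbf 1).$$
By Lemma 4.2(i), the cutoff factors are positive on disjoint open sets, none of which meets $Q_0$. Hence $|\boldsymbol\Psi|\le1$, the Lipschitz constant of $\boldsymbol\Psi$ is at most $2+2/\eta\le4/\eta$, and $|\operatorname{div}\boldsymbol\Psi|\le2+\sqrt d/\eta\le4\sqrt d/\eta$ a.e. Moreover, $\boldsymbol\Psi$ vanishes on $Q_0$ and is a translate of $\boldsymbol\Phi$ on each other $Q_i$.

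Let $\mathbf A(\boldsymbol\theta,\mathbf u)=O^{\top}\boldsymbol\Psi(\mathbf z_{\boldsymbol\theta}(\mathbf u))$, so that $\operatorname{div}_{\boldsymbol\theta}\mathbf A=-\kappa\,(\operatorname{div}\boldsymbol\Psi)(\mathbf z_{\boldsymbol\theta}(\mathbf u))$. Assumption (i) of Lemma 4.4 holds by the choice of $\eta$. By Lemmas 4.2(ii) and 4.3, assumption (ii) holds with
$$\mu=\frac\kappa2\cdot\frac{\sqrt d}{12}\min(L,\sqrt d)=\frac K{48}\min(L,\sqrt d)\ge\frac{K\log2}{48}.$$
If $K_0$ is large enough, the term $\sqrt d$ in Lemma 4.4 can be absorbed into $\mu$. The maximal risk is then at least a constant times
$$\mu/\tau\asymp\sqrt d\,\delta\,\min\Big\{\log\Big(1+\frac1{2\sqrt d\,\delta}\Big),\sqrt d\Big\}\gtrsim\psi_d(\delta).$$
At $n=4K^2d$ this bound is a positive absolute constant. It persists for smaller $n$, since an estimator may discard observations.

(ii) Let $\gamma=\frac12\min(1/d,\kappa/\tau)$ and $\boldsymbol\theta(\boldsymbol\omega)=\gamma\,O^\top\boldsymbol\omega/\kappa$, for $\boldsymbol\omega\in\{0,1\}^d$. These points have norm at most $1/K$, so they lie in $\Theta$. Also $\mathbf z_{\boldsymbol\theta(\boldsymbol\omega)}=\mathbf z_{\mathbf 0}-\gamma\boldsymbol\omega$. Write $C_{\boldsymbol\omega}$ for the corresponding checkerboard copula.

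Let $\boldsymbol\omega,\boldsymbol\omega'$ be at Hamming distance $h$. A uniform point of $Q_i$, shifted by $\gamma(\boldsymbol\omega-\boldsymbol\omega')$, leaves $Q_i$ with probability $1-(1-\gamma)^h\ge\gamma h/2$. It then lies in none of $Q_0,\dots,Q_K$. Lemma 4.2 thus gives $d_{TV}(C_{\boldsymbol\omega},C_{\boldsymbol\omega'})\ge\gamma h/4$.

By (5), neighbouring sampling laws have divergence at most $1/6$. Apply Assouad's bound to the index of the $C_{\boldsymbol\omega}$ nearest to $\hat C_n$. The maximal risk is at least $\gamma d/32\gtrsim\min(1,d\,\delta)$.

(iii) Let $\gamma=\frac13\min\{1,(\kappa/\tau)\sqrt{\log d}\}$ and $\boldsymbol\theta_j=\gamma\,O^\top\mathbf e_j/\kappa$, where $(\mathbf e_j)$ is the canonical basis. As $\|\boldsymbol\theta_j\|_\infty=2\gamma/K$, these points lie in $\Theta$.

For $j\ne j'$, a point of $Q_i$ with uniform $j$th coordinate leaves $Q_i$ with probability at least $\gamma$ when it is shifted by $\gamma(\mathbf e_j-\mathbf e_{j'})$. By Lemma 4.2, the sets $\mathcal C(F_{\boldsymbol\theta_j})$ are therefore pairwise at distance at least $\gamma/2$.

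By (5), the pairwise divergences are at most $\frac4{27}\log d$. Since $d\ge4$, Fano's bound gives an error probability of at least $1/3$. The maximal risk is at least $\gamma/12$. □

## 5. Sample sizes

**Proof of Theorem 1.1.** If $F$ has $k'\le k$ atoms and $\psi$ is concave and nondecreasing, Jensen's inequality gives
$$\sum_{\mathbf x}p(\mathbf x)\psi(\delta_{\mathbf x})\le\psi(k'/\sqrt n)\le\psi(k/\sqrt n).$$
The upper bounds thus follow from Theorem 3.2 and (1).

For the lower bounds, let $d_0=8\max(4,K_0^2)$. If $d\le d_0$, the three rates are all of order $\min(1,\delta)$, and we use Proposition 4.1 with $k-2$ equal masses.

If $d>d_0$, let $d'$ be the largest power of two not exceeding $d/4$, and $K$ the largest even integer not exceeding $k/2$. Then $d'\ge d/8$, $K+2d'\le k$ and $K\ge k/4\ge d'\ge K_0\sqrt{d'}$. So Theorem 4.5 applies in dimension $d'$. Its rates are within absolute constant factors of those for $(d,k)$.

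In both cases, we return to dimension $d$ by appending coordinates equal to zero. Projection onto the original coordinates maps associated copulas to associated copulas, and checkerboard copulas to checkerboard copulas. It does not increase $d_{TV}$. □

**Corollary 5.1.** *Let $d\ge2$, $k\ge\max(d,3)$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. The least $n$ for which each quantity below is at most $\varepsilon$ has the stated order.*

| Target | Quantity | Order of $n$ |
|---|---|---|
| The set $\mathcal C(F)$ | $r_n^{\rm set}$ | $k^2(\log d)/\varepsilon^2$ |
| The best selection | $\inf_\Gamma r_n(\Gamma)$, or $t_n(R_d)$ | $k^2d\,\min\{d,\log^2(1/\varepsilon)\}/\varepsilon^2$ |
| The checkerboard copula | $r_n(\Gamma_\Pi)$, or $t_n(\Pi)$ | $k^2d^2/\varepsilon^2$ |

**Proof.** Invert the rates of Theorem 1.1. For the second line, put $y=k\sqrt{d/n}$. The equation $y\min\{\sqrt d,\log(e+1/y)\}=\varepsilon$ has a unique solution, which is of order $\varepsilon/\min\{\sqrt d,\log(1/\varepsilon)\}$. □

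By (3), $4k/\varepsilon^2$ observations suffice to couple the vectors, in any dimension. At fixed accuracy, passing to copulas thus costs a factor of order at least $kd$, whatever the construction. The checkerboard copula costs a further factor $d/\min\{d,\log^2(1/\varepsilon)\}$. It is of optimal order exactly when $\log(1/\varepsilon)\gtrsim\sqrt d$.

The closest earlier results are the a.s. uniform consistency of Faugeras [4] and the weak convergence of the empirical multilinear copula process of Genest et al. [6,7]. They concern a fixed $F$ and the values of the copula *function*, whose uniform error is $O_P(n^{-1/2})$ for i.i.d. samples. They do not bound total variation distances or coupling times, and they do not compare selections.

The optimality properties of the checkerboard copula in [2,12] compare the elements of $\mathcal C(F)$ for a known $F$. Theorem 1.1 compares selections when $F$ must be estimated, and in high dimension it favours a different one. Geenens et al. [5] estimate another object, a probability array with uniform margins, to which our bounds do not apply.

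**Remark 3.** Theorem 3.2 requires no relation between $k$ and $d$. For $3\le k<d$, the lower bounds hold with $d$ replaced by $k$, again by appending zero coordinates. We have not determined the exact rates in that range.

## Appendix

**Proof of Lemma 4.4.** We integrate by parts against a prior, as in the van Trees inequality; see Gill and Levit [8], and Chen and Özgür [3] and Young [18] for non-quadratic losses. Total variation calls for a bounded test function, so we first damp the score, in the spirit of robust statistics [9].

*Step 1: the score.* The sample space is finite, and we also write $P_{\boldsymbol\theta}$ for the likelihood. Let $N_i^\pm$ count the observations equal to $\mp(K+1)\mathbf H_i$. The score $\mathbf S=\nabla\log P_{\boldsymbol\theta}$ has coordinates
$$S_i=\frac{N_i^+}{1+\theta_i}-\frac{N_i^-}{1-\theta_i}.$$
They are centered and uncorrelated, with variances $n/(2d(1-\theta_i^2))\le\tau^2$.

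Each $N_i=N_i^++N_i^-$ is binomial with mean $\tau^2/2$. Set $Y=\max_i|N_i-\tau^2/2|$. The Jacobian matrix $\nabla\mathbf S$ is diagonal, and
$$|\nabla\mathbf S|\le4\max_iN_i\le2\tau^2+4Y,\qquad E_{\boldsymbol\theta}Y\le\Big(\sum_i\operatorname{Var}N_i\Big)^{1/2}\le\tau\sqrt d.\tag{7}$$

*Step 2: damping.* Define
$$\boldsymbol\xi=\frac1\tau\Big(\langle\mathbf A,\mathbf S\rangle,\ \frac{\mathbf S}{\sqrt d}\Big)\in\mathbb R^{d+1},\qquad\rho=\frac1{1+|\boldsymbol\xi|^2},\qquad\bar\rho(\boldsymbol\theta,\mathbf u)=E_{\boldsymbol\theta}\,\rho.$$
Since $E_{\boldsymbol\theta}|\boldsymbol\xi|^2\le2$, Jensen's inequality gives $\bar\rho\ge1/3$.

At a regular point, let $\partial=\langle\mathbf A,\nabla_{\boldsymbol\theta}\rangle$. Assumption (i) gives $|\partial\mathbf A|\le\tau/\sqrt d$, and hence
$$|\partial\boldsymbol\xi|\le\frac{|\mathbf S|}{\sqrt d}+\frac{2|\nabla\mathbf S|}\tau\le\tau|\boldsymbol\xi|+\frac{2|\nabla\mathbf S|}\tau.$$
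It follows that $|\partial\rho|\le2\rho^2|\boldsymbol\xi||\partial\boldsymbol\xi|\le\tau+2|\nabla\mathbf S|/\tau$. Set
$$B=\partial(P_{\boldsymbol\theta}\rho)/P_{\boldsymbol\theta}=\rho\langle\mathbf A,\mathbf S\rangle+\partial\rho.$$
As $\rho|\langle\mathbf A,\mathbf S\rangle|\le\tau$, (7) yields
$$|B|\le6\tau+8Y/\tau,\qquad|\partial\bar\rho|=|E_{\boldsymbol\theta}B|\le6\tau+8\sqrt d.\tag{8}$$

*Step 3: the test function.* Take the prior density $\varpi(\boldsymbol\theta)=\prod_i2\cos^2(\pi\theta_i)$ on $\Theta$. Its Fisher information has trace $4\pi^2d$, so $\int|\nabla\log\varpi|\,\varpi\le2\pi\sqrt d$. At regular points, define
$$W=\frac{\operatorname{div}_{\boldsymbol\theta}(\varpi P_{\boldsymbol\theta}\,\rho\,\mathbf A/\bar\rho)}{\varpi P_{\boldsymbol\theta}}
=\frac\rho{\bar\rho}\,(\operatorname{div}_{\boldsymbol\theta}\mathbf A+\partial\log\varpi)+\frac B{\bar\rho}-\frac{\rho\,\partial\bar\rho}{\bar\rho^2}.$$
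Elsewhere set $W=0$. This is a Borel function of $\boldsymbol\theta$, $\mathbf u$ and the sample. The last two terms cancel in mean, so that at regular points
$$E_{\boldsymbol\theta}W=\operatorname{div}_{\boldsymbol\theta}\mathbf A+\partial\log\varpi.\tag{9}$$
By (8),
$$\sup_{\mathbf u}|W|\lesssim\tau+\sqrt d+Y/\tau+|\nabla\log\varpi|.\tag{10}$$

*Step 4: integration by parts.* For fixed $\mathbf u$ and a fixed sample, the field $\varpi P_{\boldsymbol\theta}\rho\mathbf A/\bar\rho$ is Lipschitz on $\Theta$ and vanishes on its boundary. Its divergence therefore integrates to zero. The estimator does not depend on $\boldsymbol\theta$, and $\varpi W$ is bounded, so Fubini's theorem gives
$$\int_\Theta E_{\boldsymbol\theta}\Big[\int W\,d\hat C_n\Big]\varpi(\boldsymbol\theta)\,d\boldsymbol\theta=0.\tag{11}$$

Let $r=\sup_{\boldsymbol\theta}E_{\boldsymbol\theta}\,d_{TV}(\hat C_n,C_{\boldsymbol\theta})$, and fix an interior $\boldsymbol\theta$. We have
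$$\int W\,d\hat C_n\ge\int W\,dC_{\boldsymbol\theta}-2\sup_{\mathbf u}|W|\;d_{TV}(\hat C_n,C_{\boldsymbol\theta}).$$
Take expectations. For the first term, use (9) and assumption (ii). For the second, use (10), (7) and $d_{TV}\le1$. For an absolute constant $c$, this gives
$$E_{\boldsymbol\theta}\int W\,d\hat C_n\ge\mu-c\,\big(\tau r+\sqrt d+|\nabla\log\varpi(\boldsymbol\theta)|\big).$$
Both sides are measurable in $\boldsymbol\theta$, whatever the family $(C_{\boldsymbol\theta})$. Integrating against $\varpi$ and using (11), we obtain $\mu\lesssim\tau r+\sqrt d$. □
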